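\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\pr}{pr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\oR}{\overline{\mathbb R}}
\newcommand{\ic}{{}^{\mathrm{ic}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A direct proof that the generalized parallel sum is\\
maximal monotone of Gossez type (D)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Bo\c t and L\'aszl\'o showed that, under an interiority or a closedness
condition, the extended generalized parallel sum of two maximal monotone
operators of Gossez type (D) is again such an operator. We give a short proof
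of their theorem in full generality. It uses Fenchel duality, the
Fenchel--Moreau theorem and Goldstine's theorem, and quotes no result on
monotone operators. The main step is to penalize a representative function by
the squared distance to a bounded convex set. A singleton then gives
maximality, and small weak$^*$ neighbourhoods in a ball give the bounded nets
in Gossez's definition.

\section{Introduction and preliminaries}

Let $X$ and $Y$ be nonzero real Banach spaces, $S:X\rightrightarrows X^*$ and
$T:Y\rightrightarrows Y^*$ monotone operators and $A:X\to Y$ a continuous
linear mapping. The \emph{generalized parallel sum} of $S$ and $T$ via $A$ is
$$S||_AT:=(S^{-1}+(A^*TA)^{-1})^{-1}:X\rightrightarrows X^*.$$
When $A$ is the identity, this is the parallel sum $S||T$, which Passty
\cite{Pa} studied in Hilbert spaces. The general notion is due to Penot and
Z\u alinescu; its history is described in \cite{BL}, and related constructions
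are treated in \cite{SiQ}. In nonreflexive spaces one also considers the
\emph{extended generalized parallel sum}
$$\overline S||_A\overline T:X\rightrightarrows X^*,\qquad
\overline S||_A\overline T(x):=
(\overline S^{-1}+(A^*\overline TA^{**})^{-1})^{-1}(x),$$
formed with the monotone closures $\overline S$ and $\overline T$ defined below.
Bo\c t and L\'aszl\'o \cite[Theorem 3.1]{BL} gave two conditions, each of which
makes $\overline S||_A\overline T$ maximal monotone of type (D) when $S$ and
$T$ are so.

Their proof computes the conjugate of an infimal convolution and then applies
two theorems of Marques Alves and Svaiter: a maximality criterion
\cite[Theorem 4.2]{MS1} and a characterization of type (D)
\cite[Theorem 4.4]{MS4}. Much of the work lies in the second one. Its proof
passes through the class of operators of type (NI) \cite{MS3}, the description
of their unique maximal monotone extension to the bidual \cite{MS2}, the
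invariance of the Fitzpatrick family under conjugation \cite{BS}, and a theorem
on approximating biconjugates along bounded nets \cite[Theorem 4.2]{MS4}. The
survey \cite{BY} also proceeds through biconjugates. Simons' theory of
quasidensity \cite{SiM,SiS,SiF} has since streamlined the proofs of maximality
and of type (NI), but these papers refer to earlier work for type (D).

The proof given here needs none of the four ingredients just listed. It rests
on a formula, Lemma~\ref{dist}, involving the distance to a convex set
$C\subseteq X$. For weakly compact $C$ this is one of Simons' ``fuzzy''
criteria, which he \emph{deduced from} a theorem on parallel sums
\cite[Theorem 6.2 of the preprint]{SiM}. We observe that the known argument for
a singleton proves the formula directly for every \emph{bounded} convex $C$.
The weak$^*$ closure of such a set, unlike that of a weakly compact one, can
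contain points of $X^{**}\setminus X$. The argument for maximality then also
proves type (D) and identifies the monotone closure. To our knowledge this use
of the formula is new. The origin of the other steps is recorded in
Remarks~\ref{credit1} and~\ref{credit2}.

The rest of this section fixes the notation and states the three classical
theorems we use. Section~2 contains the distance formula and the resulting
criterion for type (D). Section~3 proves the theorem of Bo\c t and L\'aszl\'o,
and Section~4 specializes it to $S||T$ and $A^*TA$.

\subsection{Tools from convex analysis}

For a function $g$ on a real separated locally convex space, with values in
$\oR=\R\cup\{\pm\infty\}$, we write $\dom g$, $\epi g$ and $\cl g$ for its
domain, epigraph and lower semicontinuous hull, and
$g^*(x^*)=\sup_x\{\ip{x^*}{x}-g(x)\}$ for its conjugate. For a convex set $D$,
the notation $0\in\ic D$ means that $\bigcup_{\lambda>0}\lambda D$ is a closed
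linear subspace. A set $W$ is \emph{closed regarding} a set $U$ if
$(\cl W)\cap U=W\cap U$. We denote coordinate projections by $\pr$ and put
$$\Delta_{X^*}=\{(x^*,x^*):x^*\in X^*\},\qquad
\Delta^{A^*}_{Y^*}=\{(v^*,A^*v^*):v^*\in Y^*\}.$$
A Banach space is regarded as a subspace of its bidual, and carries the norm
topology unless another one is named.

\begin{thm}[Fenchel--Moreau; see {\cite[Section 2.3]{Za}}]\label{FM}
Let $g$ be a convex function on a separated locally convex space. If $g$ is
proper and lower semicontinuous, then $g^*$ is proper. Whenever $g^*$ is
proper, $\cl g(x)=\sup_{x^*}\{\ip{x^*}{x}-g^*(x^*)\}$ for all $x$.
\end{thm}

\begin{thm}[Fenchel duality; see \cite{AB} and {\cite[Theorem 2.8.3]{Za}}]
\label{FD}
Let $L:Z\to V$ be a continuous linear mapping between Banach spaces, and let
$g:Z\to\oR$ and $\Phi:V\to\oR$ be proper, convex and lower semicontinuous, with
$0\in\ic(\dom\Phi-L(\dom g))$. Then
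$$(g+\Phi\circ L)^*(\zeta)=\min_{\xi\in V^*}\{g^*(\zeta-L^*\xi)+\Phi^*(\xi)\}
\qquad\forall\zeta\in Z^*.$$
\end{thm}

\begin{thm}[Goldstine]\label{Go}
Every $x^{**}\in X^{**}$ lies in the weak$^*$ closure of
$\{u\in X:\|u\|\le\|x^{**}\|\}$.
\end{thm}

\subsection{Monotone operators and their representative functions}

Let $E=X\times X^*$, with the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$ and the dual
$X^*\times X^{**}$. On $X^{**}\times X^*\supseteq E$ consider the quadratic
form $c(x^{**},x^*)=\ip{x^{**}}{x^*}$. The graph and the domain of an operator
$S$ are denoted by $G(S)$ and $D(S)$.

An operator $S:X\rightrightarrows X^*$ is \emph{monotone} if $c(z-b)\ge0$ for
all $z,b\in G(S)$. Its \emph{monotone closure}
$\overline S:X^{**}\rightrightarrows X^*$ is then given by
$$G(\overline S)=\{p\in X^{**}\times X^*:c(b-p)\ge0\ \ \forall b\in G(S)\}.$$
Thus $S$ is \emph{maximal monotone} exactly when $G(\overline S)\cap E=G(S)$.
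A maximal monotone $S$ is of \emph{Gossez type (D)} \cite{Gos} if each point
of $G(\overline S)$ is the weak$^*\times$norm limit of a bounded net in $G(S)$.

We call a proper, convex and lower semicontinuous function $f:E\to\oR$
\emph{strong} if
$$f\ge c\ \text{ on }E\qquad\text{and}\qquad
f^*(x^*,x^{**})\ge\ip{x^{**}}{x^*}\quad\forall(x^*,x^{**})\in X^*\times X^{**}.$$
We associate with it the operator $M_f:X\rightrightarrows X^*$ whose graph is
$\{z\in E:f(z)=c(z)\}$. A \emph{strong representative function} of a maximal
monotone operator $S$ is a strong function $f$ with $G(S)\subseteq G(M_f)$.

\section{A direct criterion for Gossez type (D)}

Throughout this section $f$ is a strong function, $e:=f-c$ and $G:=G(M_f)$.
The function $e$ is nonnegative and lower semicontinuous, so its zero set $G$
is closed. For $b,z\in E$ and $0<t<1$, since $f$ is convex and $c$ is quadratic,
$$0\le e((1-t)b+tz)\le(1-t)e(b)+te(z)+t(1-t)c(z-b).$$
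Taking $t=1/2$, or dividing by $t$ and letting $t\downarrow0$ when $e(b)=0$,
we obtain
\begin{align}
2e(b)+2e(z)+c(z-b)&\ge0\qquad\forall b,z\in E,\label{mid}\\
e(z)+c(z-b)&\ge0\qquad\forall b\in G\ \ \forall z\in E.\label{tan}
\end{align}
In particular, $M_f$ is monotone.

\subsection{A distance formula}

\begin{lem}\label{dist}
Let $K=C\times\{x^*\}$, where $C\subseteq X$ is nonempty, bounded and convex
and $x^*\in X^*$. With $d$ denoting the distance, put
$$r_K(b)=\tfrac12d(b,K)^2+\sup_{z\in K}c(b-z)\qquad(b\in E).$$
Then $\inf_Gr_K=0$.
\end{lem}

\begin{proof}
\emph{Step 1.} We show that, for every such $K$,
\begin{equation}\label{inf}
r_K\ge0\qquad\text{and}\qquad\inf_E\,(e+r_K)=0.
\end{equation}
The convex function $k(y)=\frac12d(y,C)^2-\ip{x^*}{y}$ on $X$ satisfies
$$k^*(-y^*)=\sup_{u\in C}\,\sup_{y\in X}
\{\ip{x^*-y^*}{y}-\tfrac12\|y-u\|^2\}
=\tfrac12\|y^*-x^*\|^2+\sup_{u\in C}\ip{x^*-y^*}{u}.$$
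Hence $P(y,y^*):=k(y)+k^*(-y^*)$ is convex, finite and continuous on $E$, and
$r_K=P+c$. The Young--Fenchel inequality gives $r_K\ge0$. For
$\xi=(a^*,a^{**})\in E^*$ it also gives
$$P^*(-\xi)=k^*(-a^*)+k^{**}(a^{**})\ge-\ip{a^{**}}{a^*},$$
so that $P^*(-\xi)+f^*(\xi)\ge0$. By Theorem~\ref{FD}, with $L$ the identity
and $\zeta=0$, we get $\inf_E(P+f)\le0$. Since $P+f=e+r_K\ge0$, this proves
\eqref{inf}.

\emph{Step 2.} We show that, for $z\in E$ and $\delta>0$,
\begin{equation}\label{BR}
e(z)<\delta^2\quad\Longrightarrow\quad d(z,G)\le6\delta.
\end{equation}
By \eqref{inf} for $K=\{z\}$, there is $b\in E$ with
$e(b)+\frac12\|b-z\|^2+c(b-z)<\delta^2/4$, and then $e(b)<\delta^2/4$. By
\eqref{mid},
$$\tfrac12\|b-z\|^2<\delta^2/4+e(b)+2e(z)<\tfrac52\delta^2,$$
so $\|b-z\|<3\delta$. Repeating this with $(b,\delta/2)$ in place of
$(z,\delta)$, and so on, we obtain a Cauchy sequence along which $e\to0$. Its
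limit lies in $G$, within $3\delta(1+\frac12+\frac14+\cdots)=6\delta$ of $z$.

\emph{Step 3.} By \eqref{inf}, choose $b_n\in E$ with $e(b_n)\to0$ and
$r_K(b_n)\to0$. This sequence is bounded, because $(f+P)(b_n)\to0$, $f$ has a
continuous affine minorant, and $P(b)\ge\frac12\|b\|^2-\beta(1+\|b\|)$ for some
constant $\beta$. By \eqref{BR} there are $m_n\in G$ with $\|m_n-b_n\|\to0$.
As $r_K$ is Lipschitz on bounded sets, $r_K(m_n)\to0$.
\end{proof}

\subsection{Maximality, bounded nets and the monotone closure}

The statement of the next theorem is due to Marques Alves and Svaiter
\cite{MS1,MS4}. We derive all of it from Lemma~\ref{dist}.

\begin{thm}\label{crit}
For every strong function $f$, the operator $M_f$ is maximal monotone of Gossez
type (D), and
\begin{equation}\label{closure}
G(\overline{M_f})=
\{(x^{**},x^*)\in X^{**}\times X^*:f^*(x^*,x^{**})=\ip{x^{**}}{x^*}\}.
\end{equation}
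\end{thm}

\begin{proof}
Let $p=(x^{**},x^*)\in G(\overline{M_f})$. Let $C\subseteq X$ be any bounded
convex set whose weak$^*$ closure contains $x^{**}$, and let
$K=C\times\{x^*\}$. For $b=(y,y^*)\in G$ we have
$$\sup_{z\in K}c(b-z)=\sup_{u\in C}\ip{y^*-x^*}{y-u}\ge c(b-p)\ge0.$$
Thus $\frac12d(b,K)^2\le r_K(b)$ on $G$, and Lemma~\ref{dist} yields
\begin{equation}\label{touch}
\inf_{b\in G}d(b,C\times\{x^*\})=0.
\end{equation}

If $x^{**}\in X$, take $C=\{x^{**}\}$. Since $G$ is closed, $p\in G$. Hence
$M_f$ is maximal monotone.

For arbitrary $x^{**}$, take $C=\{u\in X\cap U:\|u\|\le\|x^{**}\|\}$, where $U$
is a convex weak$^*$ neighbourhood of $x^{**}$. This choice is allowed by
Theorem~\ref{Go}. For each pair $\alpha=(U,\varepsilon)$ with
$0<\varepsilon\le1$, relation \eqref{touch} provides $b_\alpha\in G$ and
$u_\alpha\in C$ with $\|b_\alpha-(u_\alpha,x^*)\|<\varepsilon$. Direct the
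pairs by shrinking $U$ and $\varepsilon$. The net $(b_\alpha)$ is bounded and
converges weak$^*\times$norm to $p$. Hence $M_f$ is of type (D).

Along this bounded net, $c(z-b_\alpha)\to c(z-p)$ for each $z\in E$, so
\eqref{tan} gives
\begin{equation}\label{lim}
e(z)+c(z-p)\ge0\qquad\forall z\in E.
\end{equation}
Conversely, any $p\in X^{**}\times X^*$ satisfying \eqref{lim} belongs to
$G(\overline{M_f})$, as one sees by taking $z\in G$. Finally,
$e(z)+c(z-p)=f(z)-\ip{(x^*,x^{**})}{z}+c(p)$, so \eqref{lim} says that
$f^*(x^*,x^{**})\le c(p)$. Since $f$ is strong, this proves \eqref{closure}.
\end{proof}

\begin{rmk}\label{credit1}
For a singleton $K$, the three steps of Lemma~\ref{dist} and the deduction of
maximality go back to \cite{MS1}, where \eqref{tan} also appears in an
equivalent form; see also \cite{VZ}. The short version of the iteration, based
on \eqref{mid}, follows Simons \cite[Theorem 4.4]{SiS}. Replacing
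$\frac12\|\cdot\|^2$ by another finite representative function is an idea used
for surjectivity theorems by Rocco and Mart\'{\i}nez-Legaz \cite{RM}.
\end{rmk}

\section{The generalized parallel sum is maximal monotone of Gossez type (D)}

As in \cite{BL}, for proper functions $h_S$ on $X\times X^*$ and $h_T$ on
$Y\times Y^*$ we set
$$(h_S\bigcirc_1^Ah_T)(x,x^*)=
\inf\{h_S(u,x^*)+h_T(Aw,v^*):u+w=x,\ A^*v^*=x^*\},$$
where $u,w\in X$ and $v^*\in Y^*$.

\begin{thm}[{\cite[Theorem 3.1]{BL}}]\label{main}
Suppose that $S:X\rightrightarrows X^*$ and $T:Y\rightrightarrows Y^*$ are
maximal monotone of Gossez type (D), that $h_S$ and $h_T$ are strong
representative functions of them, and that $A:X\to Y$ is linear and continuous
with
\begin{equation}\label{feas}
(\dom h_T\times\pr_{X^*}(\dom h_S))\cap(\im A\times\Delta_{Y^*}^{A^*})
\ne\emptyset.
\end{equation}
Suppose also that at least one of the following holds:
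\begin{enumerate}
\item[(a)] $(0,0,0)\in
\ic\big(\dom h_T\times\pr_{X^*}(\dom h_S)-\im A\times\Delta_{Y^*}^{A^*}\big)$;
\item[(b)] the set
$$W=\{(u^*,A^*v^*,A^{**}u^{**}+v^{**},r):
r\in\R,\ h_S^*(u^*,u^{**})+h_T^*(v^*,v^{**})\le r\}$$
is closed regarding $\Delta_{X^*}\times\im A^{**}\times\R$ in
$(X^*,w^*)\times(X^*,w^*)\times(Y^{**},w^*)\times\R$.
\end{enumerate}
Then $\overline S||_A\overline T$ is maximal monotone of Gossez type (D), and
$h=\cl(h_S\bigcirc_1^Ah_T)$ is a strong representative function of it.
\end{thm}

\begin{proof}
The function $h_S\bigcirc_1^Ah_T$ is convex. It majorizes $c$, because $h_S$
and $h_T$ majorize the respective duality products, and it is finite somewhere
by \eqref{feas}. Since $c$ is continuous, $h$ is proper, convex and lower
semicontinuous, with $h\ge c$. We claim that
\begin{equation}\label{conj}
h^*(x^*,x^{**})=\inf\{h_S^*(x^*,u^{**})+h_T^*(v^*,A^{**}w^{**}):
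u^{**}+w^{**}=x^{**},\ A^*v^*=x^*\},
\end{equation}
and that the infimum is attained whenever it is finite.

This is a chain rule for one linear mapping. Put $Z=X\times X\times Y^*$ and
$V=X\times Y\times Y^*\times X^*$, and define $L:Z\to V$ and $\Phi:V\to\oR$ by
$$L(u,w,v^*)=(u,Aw,v^*,A^*v^*),\qquad
\Phi(u,v,v^*,u^*)=h_S(u,u^*)+h_T(v,v^*).$$
By \eqref{feas}, $\Phi\circ L$ is proper. For
$\xi=(u^*,v^*,v^{**},u^{**})\in V^*$,
$$L^*\xi=(u^*,A^*v^*,A^{**}u^{**}+v^{**}),\qquad
\Phi^*(\xi)=h_S^*(u^*,u^{**})+h_T^*(v^*,v^{**}),$$
so $W=\{(L^*\xi,r):\Phi^*(\xi)\le r\}$. Consider the convex function
$\gamma(\zeta)=\inf\{\Phi^*(\xi):L^*\xi=\zeta\}$ on $Z^*$ and the point
$\zeta_0=(x^*,x^*,A^{**}x^{**})$. The right side of \eqref{conj} is
$\gamma(\zeta_0)$. Since a function and its lower semicontinuous hull have the
same conjugate, the left side is
$$\rho:=\sup_{u,w,v^*}\{\ip{x^*}{u+w}+\ip{x^{**}}{A^*v^*}-\Phi(L(u,w,v^*))\}
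=(\Phi\circ L)^*(\zeta_0).$$
We have $-\infty<\rho\le\gamma(\zeta_0)$, because
$(\Phi\circ L)^*(L^*\xi)\le\Phi^*(\xi)$ for all $\xi$. It therefore suffices to
show that $(\zeta_0,\rho)\in W$ when $\rho$ is finite.

Under (a), this is Theorem~\ref{FD} with $g=0$, since $\dom\Phi-\im L$ is the
product of $X$ with the set in (a). Under (b), we use Theorem~\ref{FM} twice.
Applied to $\Phi$, it shows that the conjugate of $\gamma$, as a function on
$(Z^*,w^*)$, is
$$z\mapsto\sup_{\xi\in V^*}\{\ip{\xi}{Lz}-\Phi^*(\xi)\}=\Phi(Lz)\qquad(z\in Z).$$
Applied to $\gamma$, it then gives
$\epi(\Phi\circ L)^*=\cl_{w^*}(\epi\gamma)=\cl_{w^*}W$. Thus $(\zeta_0,\rho)$
belongs both to $\cl_{w^*}W$ and to $\Delta_{X^*}\times\im A^{**}\times\R$,
hence to $W$. The claim is proved.

Every triple $(u^{**},w^{**},v^*)$ admissible in \eqref{conj} satisfies
\begin{equation}\label{two}
h_S^*(x^*,u^{**})\ge\ip{u^{**}}{x^*},\qquad
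h_T^*(v^*,A^{**}w^{**})\ge\ip{A^{**}w^{**}}{v^*},
\end{equation}
and the two right sides add up to $\ip{x^{**}}{x^*}$. So $h$ is strong, and
$M_h$ is maximal monotone of type (D) by Theorem~\ref{crit}.

It remains to identify $M_h$. By \eqref{closure} and the attainment in
\eqref{conj}, a point $(x^{**},x^*)$ lies in $G(\overline{M_h})$ exactly when
some admissible triple gives equality in both parts of \eqref{two}. The
maximality of $S$ and $T$ gives $S=M_{h_S}$ and $T=M_{h_T}$. By \eqref{closure}
again, the two equalities therefore mean $x^*\in\overline S(u^{**})$ and
$v^*\in\overline T(A^{**}w^{**})$. Consequently,
\begin{equation}\label{full}
\overline{M_h}=(\overline S^{-1}+(A^*\overline TA^{**})^{-1})^{-1}
\quad\text{on }X^{**}.
\end{equation}
Restricting both sides to $X$ yields $M_h=\overline S||_A\overline T$.
\end{proof}

\begin{thm}[{\cite[Theorem 3.2]{BL}}]\label{main2}
If, in addition to the hypotheses of Theorem~\ref{main},
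$D(\overline S)\subseteq X$, then $S||_AT=\overline S||_A\overline T$. Hence
$S||_AT$ is maximal monotone of Gossez type (D), with strong representative
function $h$.
\end{thm}

\begin{proof}
If $x=u^{**}+w^{**}\in X$ with $u^{**}\in D(\overline S)$, then $u^{**}$ and
$w^{**}$ lie in $X$, and $A^{**}w^{**}=Aw^{**}\in Y$. By maximality,
$\overline S$ agrees with $S$ on $X$ and $\overline T$ agrees with $T$ on $Y$.
The two parallel sums thus have the same graph.
\end{proof}

\begin{rmk}\label{credit2}
The function $h$, formula \eqref{conj}, the analysis of equality in \eqref{two}
and the deduction of Theorem~\ref{main2} come from \cite{BL}. There
\eqref{conj} is derived from a formula for a sum of two compositions; above it
is read off from the standard chain rule. Identity \eqref{full} also
determines the monotone closure of $\overline S||_A\overline T$ on the whole
bidual.
\end{rmk}

\section{Two special cases}

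We finish by recovering the two applications in
\cite[Theorems 4.1 and 4.4]{BL}.

\subsection{The parallel sum $S||T$}

Let $Y=X$, let $A$ be the identity and put
$D=\pr_{X^*}(\dom h_S)-\pr_{X^*}(\dom h_T)$. The set in (a) is the inverse
image of $D$ under the continuous linear mapping $(v,v^*,u^*)\mapsto u^*-v^*$.
So \eqref{feas} means $0\in D$, and $0\in\ic D$ implies (a). Therefore
$\overline S||\overline T$ is maximal monotone of type (D) if $0\in\ic D$, or
if $0\in D$ and (b) holds. It equals $S||T$ when $D(\overline S)\subseteq X$
or, by symmetry, when $D(\overline T)\subseteq X$.

\subsection{The composition $A^*TA$}

Let $G(S)=\{0\}\times X^*$ and let $h_S$ be the indicator function of this set.
Then $h_S^*$ is the indicator function of $X^*\times\{0\}$, so $h_S$ is strong,
$D(\overline S)=\{0\}$ and $S||_AT=A^*TA$. With $D=\pr_Y(\dom h_T)-\im A$, the
set in (a) is $D\times Y^*\times X^*$. Moreover $W=X^*\times W_T$, where
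$$W_T=\{(A^*v^*,v^{**},r):r\in\R,\ h_T^*(v^*,v^{**})\le r\}.$$
By Theorem~\ref{main2}, $A^*TA$ is maximal monotone of type (D) if
$0\in\ic D$, or if $0\in D$ and $W_T$ is weak$^*$ closed regarding
$X^*\times\im A^{**}\times\R$.

\begin{thebibliography}{99}\small

\bibitem{AB} H. Attouch, H. Brezis, \emph{Duality for the sum of convex
functions in general Banach spaces}, in: Aspects of Mathematics and its
Applications, North-Holland, Amsterdam, 1986, 125--133.

\bibitem{BY} J.M. Borwein, L. Yao, \emph{Recent progress on monotone operator
theory}, arXiv:1210.3401.

\bibitem{BL} R.I. Bo\c t, S. L\'aszl\'o, \emph{On the generalized parallel sum
of two maximal monotone operators of Gossez type (D)}, arXiv:1106.2069 (2011).

\bibitem{BS} R.S. Burachik, B.F. Svaiter, \emph{Maximal monotone operators,
convex functions and a special family of enlargements}, Set-Valued Anal. 10
(2002), 297--316.

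\bibitem{Gos} J.-P. Gossez, \emph{Op\'erateurs monotones non lin\'eaires dans
les espaces de Banach non r\'eflexifs}, J. Math. Anal. Appl. 34 (1971),
371--395.

\bibitem{MS1} M. Marques Alves, B.F. Svaiter, \emph{Br\o ndsted--Rockafellar
property and maximality of monotone operators representable by convex functions
in non-reflexive Banach spaces}, J. Convex Anal. 15 (2008), 693--706.

\bibitem{MS2} M. Marques Alves, B.F. Svaiter, \emph{Maximal monotone operators
with a unique extension to the bidual}, J. Convex Anal. 16 (2009), no.~2.

\bibitem{MS3} M. Marques Alves, B.F. Svaiter, \emph{A new old class of maximal
monotone operators}, J. Convex Anal. 16 (2009), 881--890.

\bibitem{MS4} M. Marques Alves, B.F. Svaiter, \emph{On Gossez type (D) maximal
monotone operators}, J. Convex Anal. 17 (2010), 1077--1088.

\bibitem{Pa} G.B. Passty, \emph{The parallel sum of nonlinear monotone
operators}, Nonlinear Anal. 10 (1986), 215--227.

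\bibitem{RM} M. Rocco, J.E. Mart\'{\i}nez-Legaz, \emph{On surjectivity results
for maximal monotone operators of type (D)}, J. Convex Anal. 18 (2011),
545--576.

\bibitem{SiQ} S. Simons, \emph{Quadrivariate existence theorems and strong
representability}, Optimization (2011); arXiv:0809.0325.

\bibitem{SiM} S. Simons, \emph{Quasidense monotone multifunctions}, Set-Valued
Var. Anal. 26 (2018), 5--26; preprint arXiv:1612.02500. The fuzzy criteria are
in Section~8 of the journal version.

\bibitem{SiS} S. Simons, \emph{A stand-alone analysis of quasidensity},
J. Nonlinear Var. Anal. 4 (2020), 163--188; arXiv:1907.07278.

\bibitem{SiF} S. Simons, \emph{Faces of quasidensity}, arXiv:2407.00479.

\bibitem{VZ} M.D. Voisei, C. Z\u alinescu, \emph{Strongly-representable
monotone operators}, J. Convex Anal. 16 (2009), 1011--1033.

\bibitem{Za} C. Z\u alinescu, \emph{Convex Analysis in General Vector Spaces},
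World Scientific, Singapore, 2002.

\end{thebibliography}
\end{document}
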